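# On Enforcing Joint Plans without Knowing the Agents' Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer wants a group of agents to reach a goal in a finite system. She can exchange private messages with them and fine them, but she observes nothing herself and knows only a bound on their utilities. For each fixed horizon we determine the supremum of the success probabilities that stable protocols can guarantee. This supremum is one exactly when a designer who is told the utilities could always bring success arbitrarily close to one in Nash equilibrium. For deterministic two-agent systems, deciding whether some horizon has this property is EXPSPACE-complete. The question becomes undecidable if success must be certain, if the horizon may grow as the error shrinks, or if the environment holds one hidden random bit.

## 1 Introduction

*Mutual monitoring* is a natural way to control agents whose objectives are unknown. Tennenholtz (1997) proposed it as the basis for a qualitative form of mechanism design. The designer prescribes a *stable joint plan*, in which any deviation by one agent that prevents the goal is noticed by the other agent, and she punishes the deviations that are reported. He showed that the synthesis of such plans, of length at most the number of configurations, is NP-complete. Behind this proposal lies a broader question: what can a designer achieve without knowing the utilities?

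Stable joint plans do not settle this question. Consider two warehouse robots. Suppose that either robot can close a valve, and that neither sees the valve or the other robot. The plan in which both close it is stable, since no single deviation does harm. Yet if closing is costly, neither robot will close it. Suppose instead that one robot packs a crate, and that the other can check the work only by breaking the crate open. No joint plan is stable, although a rare surprise inspection might suffice. The inspector, in turn, needs a reason to inspect and to report honestly.

The last difficulty was studied by Rahman (2012). For one-shot games, he showed that a target behavior can be approximately enforced for every profile of utilities if and only if every disobedience from it is statistically detectable under some joint action. In that theorem the contract is chosen after the utilities are given. A qualitative designer has to choose first.

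In this paper we answer the broader question for a designer who can randomize, communicate privately with the agents, and impose fines, and who knows that utilities lie in $[0,1]$. We first fix the horizon, and allow any number of agents and random transitions. We show that the best guarantee of a stable protocol is given by a max-min formula involving only the *invisible* deviations of individual agents (Section 3). This leads to a dichotomy (Section 4). Either for every $\varepsilon>0$ a single protocol attains the goal with probability at least $1-\varepsilon$ for all utilities, or there are utilities for which failure is bounded away from zero in every Nash equilibrium of every protocol, even one tailored to them.

We then let the designer choose the horizon. In Tennenholtz's deterministic two-agent setting, deciding whether the first alternative holds for some horizon is EXPSPACE-complete (Section 5). With $\varepsilon=0$ the problem is undecidable, because the chain of monitors who monitor monitors can simulate a Turing machine (Section 6). Section 7 shows that two other small changes also destroy decidability.

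## 2 The Computational Setting

**Definition 2.1:** A *system* has $n$ agents with finite sets of states $S_i$ and actions $A_i$, and a finite set $B$ of environment states. Let $C=S_1\times\dots\times S_n\times B$ and $A=A_1\times\dots\times A_n$. A transition function $T$, given as a table, assigns to each element of $C\times A$ a rational probability distribution on $C$. The system also specifies an initial configuration $c_0$ and a goal $C_g\subseteq C\setminus\{c_0\}$. It is *basic* if $n=2$ and $T$ is deterministic.

The agents act simultaneously. Each observes only its own state and has perfect recall. A *run* is a sequence of configurations and joint actions starting at $c_0$. It *succeeds* if it visits $C_g$.

**Definition 2.2:** In a *protocol* with horizon $H$, the designer draws a secret random seed from a finite set, and the system runs for $H$ rounds. Before, between and after the rounds, she exchanges a fixed finite number of private messages with each agent, over finite alphabets. Her messages are determined by the seed and the messages she has received. At the end she charges each agent a nonnegative *fine*, determined in the same way.

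The designer commits to the protocol, and the agents have no other channel of communication. A *utility* maps runs to $[0,1]$, and an agent maximizes its expected utility minus its expected fine. A pure strategy determines the agent's actions and messages from the states and messages it has seen.

**Definition 2.3:** A *stable protocol* is a protocol together with nonempty sets $R_1,\dots,R_n$ of pure strategies, called *compliant*, with the following property. For every agent $i$, every utility of $i$, and every distribution on $\prod_{j\ne i}R_j$, all pure best replies of $i$ belong to $R_i$. The *guarantee* of the protocol is the least probability of success of a profile in $\prod_i R_i$.

Thus the compliant strategies are closed under rational behavior (Basu & Weibull 1991) for all utilities at once. An agent who expects the others to comply will comply, whatever it believes about their utilities. Notice that for any utilities, a Nash equilibrium of the game restricted to $\prod_i R_i$ is a Nash equilibrium of the whole game.

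We need some notation for deviations. Fix $H$, and let $Z_i=(A_i\times S_i)^H$ and $Z=\prod_i Z_i$. Elements of $Z$ are *traces*. Let $P(z)$ be the probability that the agents pass through the states of $z$ when the actions of $z$ are executed. Let $G(z)\le P(z)$ be the probability that they do so and the run succeeds. We regard $P$ and $G$ as vectors in $\mathbb R^Z$.

A *deterministic policy* chooses each joint action from the earlier states of all agents. A *policy* $\pi$ is a distribution on deterministic policies. We write $\pi(z)$ for the probability that it chooses the actions of $z$ when shown the states of $z$. Its probability of success is $\langle\pi,G\rangle$.

**Definition 2.4:** A *pure mask* for agent $i$ is a deterministic procedure which, in each round, receives an instruction in $A_i$, executes an action in $A_i$, observes the true state of $i$, and reports a state in $S_i$. It may use all its earlier inputs. A *mask* is a distribution on pure masks.

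Instructions and reports form the *nominal* trace, while executed actions and true states form the *true* trace. For $w_i,z_i\in Z_i$, let $\sigma(w_i,z_i)$ be the probability that the mask $\sigma$ outputs the actions of $z_i$ and the reports of $w_i$ when given the instructions of $w_i$ and the states of $z_i$. A mask acts on $\mathbb R^Z$ by
$$(\sigma P)(w_i,z_{-i})=\sum_{z_i}\sigma(w_i,z_i)P(z_i,z_{-i}).$$
Masks of different agents act on different indices, so they commute.

Suppose a policy $\pi$ controls the system through independent masks $\sigma_1,\dots,\sigma_n$. Then the probability of nominal trace $w$ and true trace $z$ is
$$\pi(w)\,\prod_i\sigma_i(w_i,z_i)\,P(z). \tag{1}$$
Indeed, for a deterministic policy and pure masks, the event occurs exactly when all of them agree with $(w,z)$ and the system answers the actions of $z$ with the states of $z$. Averaging gives (1). The same argument with $G$ shows that the probability of success is $\langle\pi,\sigma_1\cdots\sigma_nG\rangle$.

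**Definition 2.5:** A mask $\sigma$ is *invisible* if $\sigma P=P$. We denote by $U_i$ the set of invisible masks of agent $i$.

The set $U_i$ is compact and convex, and it contains the mask that obeys and reports truthfully.

In any protocol, a profile $\tau$ of independent mixed strategies forms, together with the designer, a policy. Agent $i$ can place a mask $\sigma$ between its strategy $\tau_i$ and the system. We denote the resulting strategy by $\tau_i\circ\sigma$.

**Lemma 2.6:** *If $\sigma\in U_i$, then replacing $\tau_i$ by $\tau_i\circ\sigma$ does not change the distribution of the fines.*

**Proof:** Condition on the seed and on the pure strategies drawn from $\tau$, and let $\pi$ be the resulting policy. The messages, and hence the fines, are functions of the nominal trace $w$. By (1), the probability of $w$ is $\pi(w)(\sigma P)(w)=\pi(w)P(w)$. ∎

## 3 The Best Guarantee

Define
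$$V_H=\max_{\pi}\ \min_{\sigma_1\in U_1,\dots,\sigma_n\in U_n}\ \langle\pi,\sigma_1\cdots\sigma_nG\rangle .$$
The extrema exist by compactness. This is what the designer could guarantee if the agents were confined to invisible masks. We show that she can confine them at an arbitrarily small loss.

**Theorem 3.1:** *Fix a system and a horizon $H$. No stable protocol has a guarantee greater than $V_H$. For every $\varepsilon\in(0,1)$ there is a stable protocol with guarantee at least $(1-\varepsilon)V_H$, whose fines are at most $K/\varepsilon$, where $K$ depends only on the system and $H$.*

The difficulty is that visible masks may average to an invisible one. Fines cannot make obedience strictly better than each of them, and an agent who adopts one may stop being useful as a monitor. We therefore let the designer do the averaging. She assigns each agent, at random, an extreme behavior that can be strictly enforced.

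**Proof:** Consider a stable protocol, and let all utilities be zero. Take a Nash equilibrium $\tau$ in compliant strategies, and let $\pi$ be its policy. For $\sigma_i\in U_i$, Lemma 2.6 shows that $\tau_i\circ\sigma_i$ is a best reply to $\tau_{-i}$. By stability, it is a mixture of compliant strategies. Hence the guarantee is at most the probability of success of the profile $(\tau_i\circ\sigma_i)_i$, which is $\langle\pi,\sigma_1\cdots\sigma_nG\rangle$. Minimizing over the masks gives the upper bound.

For the construction, let $\mathcal P_i$ be the convex hull of the finitely many vectors $fP$, where $f$ is a pure mask of $i$. Since $P\in\mathcal P_i$, we can write
$$P=\sum_k\lambda_{ik}v_{ik},\qquad \lambda_{ik}>0,\quad \sum_k\lambda_{ik}=1,$$
where the $v_{ik}$ are vertices of $\mathcal P_i$. Each vertex has the form $fP$ for a pure mask $f$, and is the unique minimizer of some linear function on $\mathcal P_i$. By scaling, choose $\ell_{ik}\in\mathbb R^Z$ such that
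$$\langle\ell_{ik},fP\rangle\ge\langle\ell_{ik},v_{ik}\rangle+2\quad\text{for every pure mask } f \text{ of } i \text{ with } fP\ne v_{ik}. \tag{2}$$
All vectors in $\mathcal P_i$ have coordinate sum $|A|^H$. We may therefore add a constant to the coordinates of $\ell_{ik}$ and make them nonnegative. Let $\pi^*$ attain $V_H$.

**The Drill Protocol:**

1. Independently for each agent $i$, draw a label $k_i$ with probabilities $\lambda_{ik}$, and send it to $i$ only.
2. Secretly decide, with probability $\varepsilon$, to hold a *drill*.
3. In each round, send each agent an instruction and collect a report of its state. In a drill, the instructions are independent and uniform. Otherwise they are chosen by $\pi^*$ from the reports.
4. After a drill with nominal trace $w$, fine agent $i$ the amount $|A|^H\ell_{ik_i}(w)/\varepsilon$. Otherwise charge nothing.

A pure strategy of $i$ consists of a pure mask $f_{ik}$ for each label $k$. Call it compliant if $f_{ik}P=v_{ik}$ for all $k$. In that case the averaged mask $e_i=\sum_k\lambda_{ik}f_{ik}$ is invisible.

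Fix compliant strategies for all agents but $i$. Suppose that $i$ receives label $k$ and uses the pure mask $f$. The labels are independent, so the other agents act through the independent masks $e_j$. These commute with $f$ and fix $P$. By (1), the nominal trace of a drill has distribution $|A|^{-H}fP$, and so the expected fine of $i$ is $\langle\ell_{ik},fP\rangle$.

If $fP\neq v_{ik}$, then by (2) a switch to a compliant mask on this label saves at least 2 in expected fine. It loses at most 1 in utility. The same switch is profitable against every compliant profile of the others, so the protocol is stable.

Outside a drill, a compliant profile succeeds with probability $\langle\pi^*,e_1\cdots e_nG\rangle\ge V_H$. ∎

In a drill with compliant partners, an agent's observations are distributed as if the others acted uniformly at random. Every physically possible observation thus has positive probability, and the protocol needs no assumption that agents will report surprises honestly.

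In a deterministic system one label suffices, and we can take $\ell(w)=2$ if $P(w)=0$ and $\ell(w)=0$ otherwise. Compliant agents are then never fined.

## 4 Knowledge of the Utilities

Stability is a demanding requirement. One might expect more goals to be within reach of a designer who is told the utilities and may also select the equilibrium. We now show that this is not so, if she is to succeed for all utilities.

Call a trace $z$ *possible* if $P(z)>0$, and *bad* if $G(z)<P(z)$. Form a directed graph on the possible traces. It has an edge from $w$ to $z$ if, for some agent $i$, we have $w_{-i}=z_{-i}$ and $\sigma(w_i,z_i)>0$ for some $\sigma\in U_i$. Let $d(w)$ be the length of a shortest path from $w$ to a bad trace. Call $w$ *safe* if $d(w)=\infty$. A policy $\pi$ *produces* $w$ if $\pi(w)P(w)>0$.

**Theorem 4.1:** *Fix a system and a horizon $H$. The following are equivalent.*

1. *$V_H=1$.*
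2. *For every $\varepsilon>0$, some stable protocol has guarantee at least $1-\varepsilon$.*
3. *For every profile of utilities and every $\varepsilon>0$, some protocol has a Nash equilibrium that succeeds with probability at least $1-\varepsilon$.*
4. *Some deterministic policy produces only safe traces.*

*These conditions can be decided in time polynomial in $H$, $|Z|$ and the size of the system. In particular, the time is polynomial for every constant horizon.*

**Proof:** Condition 1 implies condition 2 by Theorem 3.1. Condition 2 implies condition 3 by the observation after Definition 2.3.

*Condition 4 implies condition 1.* Let $\pi$ produce only safe traces, and suppose that it fails with positive probability under invisible masks $\sigma_1,\dots,\sigma_n$. Then there are $w$ and a bad $z$ with $\pi(w)\prod_i\sigma_i(w_i,z_i)>0$. Put $z^k=(z_1,\dots,z_k,w_{k+1},\dots,w_n)$. Invisibility gives
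$$P(z^{k-1})=(\sigma_kP)(z^{k-1})\ge\sigma_k(w_k,z_k)P(z^k).$$
Hence every $z^k$ is possible, and $w=z^0,z^1,\dots,z^n=z$ is a path in the graph. So $\pi$ produces the unsafe trace $w$, a contradiction.

*Condition 3 implies condition 4.* Suppose that condition 4 fails, and let $p$ be the least positive coordinate of $P$. Every deterministic policy, and hence every policy, produces an unsafe trace with probability at least $p$.

By convexity there is $\bar\sigma_i\in U_i$ that is positive at every entry where some member of $U_i$ is positive. For possible traces $w,z$, put
$$K_i(w,z)=\bar\sigma_i(w_i,z_i)P(z)/P(w)\quad\text{if } w_{-i}=z_{-i},$$
and $K_i(w,z)=0$ otherwise. By invisibility, each $K_i$ is a stochastic matrix. The positive entries of these matrices are exactly the edges of the graph. Let $\kappa$ be the least such entry, and let $\theta=\kappa/2n$. Give all agents the same utility, which depends only on the true trace:
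$$u(z)=\theta^{d(z)},\qquad\text{where }\theta^\infty=0 .$$

Take any Nash equilibrium $\tau$ of any protocol. Let $\pi$ be its policy, and put $\mu(w)=\pi(w)P(w)$. If agent $i$ moves to $\tau_i\circ\bar\sigma_i$, its expected fine is unchanged. By (1), the nominal and true traces then have joint distribution $\mu(w)K_i(w,z)$. No such move is profitable. Summing over the agents, we get
$$\sum_w\mu(w)\Delta(w)\le0,\qquad\text{where }\ \Delta(w)=\sum_i\sum_zK_i(w,z)u(z)-n\,u(w).$$

If $w$ is safe then $\Delta(w)\ge0$, and if $w$ is bad then $\Delta(w)\ge-n$. If $0<d(w)<\infty$, the first edge of a shortest path gives
$$\Delta(w)\ge\kappa\theta^{d(w)-1}-n\theta^{d(w)}=n\theta^{d(w)}\ge n\theta^{|Z|}.$$
It follows that $\mu(\text{bad})\ge\theta^{|Z|}\big(\mu(\text{unsafe})-\mu(\text{bad})\big)$, and so $\mu(\text{bad})\ge\theta^{|Z|}p/2$.

Let $\eta>0$ be the minimum of $1-G(z)/P(z)$ over bad traces. The equilibrium fails with probability at least $\eta\theta^{|Z|}p/2$. This bound does not depend on the protocol, so condition 3 fails.

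*The algorithm.* The vectors $P$ and $G$ are computed by dynamic programming. A mask is a mixed strategy in a decision tree with perfect recall and $|Z_i|^2$ leaves, and its matrix lists the realization probabilities of the leaves. Such probabilities are described by a linear system of size linear in the tree (von Stengel 1996). The equation $\sigma P=P$ is also linear. Each edge of the graph can therefore be tested by a linear program. A graph search finds the safe traces, and backward induction on the tree of traces decides condition 4. ∎

To compare with Rahman's theorem, take $H=1$, regard the states as private signals, and let the goal be the execution of a joint action $a^*$. Then $V_1=1$ says that no invisible mask of an agent $i$ disobeys the instruction $a_i^*$, which is his condition. The equivalence of conditions 1 and 3 is his result for this case. Condition 2 adds that, for each $\varepsilon$, one contract serves all utilities in $[0,1]$.

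## 5 The Synthesis of Stable Protocols

The designer may need a long run in order to expose a deviation. We now let her choose the horizon.

**Definition 5.1:** The goal of a system is *enforceable* if $V_H=1$ for some $H$.

**Theorem 5.2:** *Enforceability is EXPSPACE-complete for basic systems. The upper bound holds for deterministic systems with any number of agents. If the goal of such a system is enforceable, then a horizon doubly exponential in the size of the system suffices.*

**Proof of the upper bound:** In a deterministic system, each sequence of joint actions yields a single sequence of states. A mask is therefore invisible if and only if every pure mask in its support is invisible. We describe these pure masks by a subset construction, in the manner of Reif (1984).

Fix an agent $i$. A *position* is a nonempty set $X\subseteq C\times C$. A pair $(c,c')$ stands for the configuration that obedience would have produced and the true configuration. The initial position is $X_0=\{(c_0,c_0)\}$. For an instruction $x\in A_i$, an executed action $a\in A_i$ and a state $s\in S_i$, let
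$$\mathrm{Post}(X,x,a,s)=\big\{\big(T(c,x,b),\,T(c',a,b)\big):(c,c')\in X,\ b\in A_{-i},\ T(c',a,b)_i=s\big\}.$$
A position is *consistent* if all its pairs satisfy $c_j=c'_j$ for every agent $j\ne i$, and all have the same value of $c_i$. Denote this value by $y(X)$.

Given a pure mask $f$ and a history $h$ of instructions and true states, iterating $\mathrm{Post}$ from $X_0$ gives a set $X(h)$. It collects the pairs arising from all action sequences of the other agents that are compatible with $h$. Thus $f$ is invisible if and only if, whenever $X(h)$ is nonempty, it is consistent and $f$ reports $y(X(h))$.

Let $W_i^0$ be the set of consistent positions. Let $W_i^{k+1}$ consist of the $X\in W_i^0$ such that for every $x$ there is an $a$ for which all nonempty sets $\mathrm{Post}(X,x,a,s)$ lie in $W_i^k$. This sequence decreases, and reaches its limit $W_i$ within $N=2^{|C|^2}$ steps. Backward induction gives the following fact.

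> $(*)$ If $f$ is invisible for horizon $H$, and $h$ has $t$ rounds, then $X(h)$ is empty or belongs to $W_i^{H-t}$.

Applied to the obedient mask, $(*)$ shows that $X_0\in W_i$. Call $a$ *allowed* at $(X,x)$ if all nonempty sets $\mathrm{Post}(X,x,a,s)$ lie in $W_i$. For $X\in W_i$, an allowed action exists for every $x$.

Define a nondeterministic automaton $\mathcal N$ over the alphabet $A$. Its states are the tuples $(c',X_1,\dots,X_n)$ such that $c'\notin C_g$, $X_i\in W_i$, and $c'$ is the second component of a pair in each $X_i$. It starts in $(c_0,X_0,\dots,X_0)$. On the letter $(x_1,\dots,x_n)$ it chooses an action $a_i$ allowed at $(X_i,x_i)$ for each $i$. If $c''=T(c',a)$ is not in $C_g$, it may move to the state with configuration $c''$ and positions $\mathrm{Post}(X_i,x_i,a_i,c''_i)$. Each of these sets contains a pair with second component $c''$, so this is indeed a state.

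We claim that the goal is enforceable if and only if $\mathcal N$ has no path on some word.

Suppose that a word of length $t$ has no path. Let $H=t+N$, and let the policy issue this word followed by arbitrary instructions. Take any invisible pure masks. Along the true run, the set $X(h)$ of each agent contains a pair whose second component is the true configuration. By $(*)$, all actions executed in the first $t$ rounds are allowed. If the run avoided $C_g$ in these rounds, it would give a path of $\mathcal N$. Hence it succeeds, and $V_H=1$.

Conversely, suppose that every word has a path. Fix $H$ and a deterministic policy. Take a path of $\mathcal N$ on the word that this policy issues to obedient agents. Let $f_i$ execute the actions of this path along the corresponding history of $i$, and allowed actions on all other histories with nonempty $X(h)$. Let it report $y(X(h))$ on all these histories.

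Each $f_i$ is invisible, so $f_1\cdots f_nP=P$. The policy therefore issues the same word when the agents use these masks. The true run follows the path and fails. A policy attaining $V_H=1$ would have in its support a deterministic policy that succeeds under all invisible masks. Hence $V_H<1$, which proves the claim.

The automaton has exponentially many states, and can be built in exponential time. A word without a path is found by searching its subset automaton for the empty set. This takes exponential space, and a shortest such word has at most doubly exponential length. ∎

For the lower bound we use an auxiliary problem. We are given deterministic finite automata $D_1,\dots,D_r$ over an alphabet $\Sigma\times\Gamma$. A *certificate* for $x\in\Sigma^*$ is a word $y\in\Gamma^{|x|}$ such that every $D_k$ accepts $(x,y)$. Problems of the following kind are known to be hard (see Masopust & Yin 2019). We include the short argument.

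**Lemma 5.3:** *It is EXPSPACE-hard to decide whether some word has no certificate.*

**Proof:** We reduce from exponential corridor tiling, which is EXPSPACE-complete (van Emde Boas 1997). The input consists of tiles, horizontal and vertical compatibility relations, a first and a last tile, and a number $m$ in unary. The question is whether some rectangle of width $2^m$ has a compatible tiling that begins and ends with the given tiles.

Write a tiling row by row, with a flag on the first tile of each row. A word encodes a solution if and only if it has none of the following defects.

1. It is empty, does not begin with the flagged first tile, does not end with the last tile, or has an unflagged tile that is horizontally incompatible with its predecessor.
2. For some block of exactly $2^m$ letters, the first letter of the block and the letter after the block have different flags or are vertically incompatible.
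3. Some block of fewer than $2^m$ letters begins with a flag, and is followed by a flag or by the end of the word.

A certificate names a type of defect. For types 2 and 3 it also marks a block, each letter of which carries an index $j\in\{0,\dots,m\}$. The index denotes an increment of a binary counter, initially zero, that turns bit $j$ from 0 to 1 and all lower bits from 1 to 0.

For each bit, one automaton stores that bit, rejects illegal increments, and checks its final value. For type 2, bit $m$ must end as 1 and the other bits as 0. For type 3, bit $m$ must end as 0. One further automaton checks the format and the conditions on the tiles and flags. All automata accept the empty word. A word has a certificate exactly when it has a defect, and the construction is polynomial. ∎

**Proof of the lower bound in Theorem 5.2:** Given $D_1,\dots,D_r$, we build a basic system with an *inspector* and a *worker*. The inspector has actions $1,\dots,r$ and states $\Sigma\cup\{0,1,\square\}$, a disjoint union. Its state is $\square$ unless specified otherwise. The worker has a single state. Its actions are the letters of $\Sigma\times\Gamma$ and three *modes*: *finish*, *prove* and *free*.

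In round 1 the environment stores the inspector's action $k$ and ignores the worker. The inspector's later actions are ignored. From round 2, as long as the worker plays letters, the inspector sees their $\Sigma$-components and the environment runs $D_k$.

After the worker first plays a mode, its next $r$ actions are read as bits $\beta_1,\dots,\beta_r$, with *finish* meaning 1 and anything else 0. As an exception, $\beta_r$ is taken to be 0 if all earlier bits are 1. In the $k$-th of these rounds the inspector sees

- 1, if the mode is *finish*;
- the verdict of $D_k$ (1 for acceptance), if the mode is *prove*;
- $\beta_k$, if the mode is *free*.

The goal is that the mode be *finish*. The system has polynomial size. Call the list of bits shown for $k=1,\dots,r$ the *pattern* of the worker's actions. Mode *free* can produce every pattern except $1^r$.

Suppose that $x$ has no certificate, and let $H=|x|+r+2$. Give the worker a fixed sequence of instructions that spells $x$, with arbitrary $\Gamma$-components, and then selects *finish*. Under a pure mask the worker's actions depend only on these instructions. If the mask is invisible, the actions must spell $x$, select a mode, and have pattern $1^r$. Neither *prove* nor *free* can do this. So the mode is *finish*, and $V_H=1$.

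Suppose that every word has a certificate. Fix $H$ and a deterministic policy that succeeds with obedient agents. It tells the worker to spell some $x$ and to finish. Let $y$ be a certificate for $x$. Consider the worker's mask that obeys, with the following exceptions.

- In the first $|x|$ letters, it replaces the $\Gamma$-components by those of $y$.
- If told to select *finish* after spelling exactly $x$, it selects *prove*.
- If told to select *prove*, it computes the pattern of the instructed actions. It selects *finish* if this pattern is $1^r$, and otherwise reproduces the pattern in mode *free*.

For all instructions and all $k$, the inspector sees what it would see with an obedient worker. So the mask is invisible, and it makes the policy fail. Hence $V_H<1$ for every $H$. ∎

## 6 Sure Achievement of the Goal

A drill may sacrifice the goal. If the designer accepts no such risk, every inspection must be part of a successful run, and the inspector's own conduct in that run needs inspection too.

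**Theorem 6.1:** *It is undecidable whether a basic system has a stable protocol, of any horizon, with guarantee 1. More precisely, from a Turing machine $M$ one can construct a basic system and utilities $u_1,u_2$ with the following properties.*

1. *If $M$ halts on the empty tape, there is a stable protocol with guarantee 1 and fines at most 5. It hands out plans at the start and collects one bit from each agent at the end.*
2. *Otherwise, under $u_1,u_2$, no Nash equilibrium of any protocol succeeds with probability 1.*

**Proof:** We may assume that $M$ is deterministic, has a one-way infinite tape, and makes at least two steps. Over a suitable alphabet $\Gamma$, let words of length $L\geq 1$ encode a configuration of $M$ on $L$ cells together with an $L$-bit counter. Define a length-preserving partial function $\mathrm{next}$ as follows. On a non-halting configuration it makes one step and increments the counter, provided neither overflows. On a halting configuration it returns the initial configuration with counter zero.

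A finite automaton reading two words in parallel can check whether one is the $\mathrm{next}$ of the other. The function has no fixed point. Any cycle must reset the counter, and must then follow the computation of $M$ until it halts. Conversely, if $M$ halts, then for large $L$ there is a cycle of at least three distinct words.

Both agents have as actions the letters of $\Gamma$ and four *closing* actions, $\mathit{work}_b$ and $\mathit{shirk}_b$ for $b\in\{0,1\}$. An agent's state is $\square$ until it first closes. Its state then becomes a bit and stays fixed, and its later actions are ignored.

Let $x_i$ be the word that agent $i$ plays before closing. The run is *matched* if the agents close in the same round, with nonempty words, and one of the following holds.

- $x_1=x_2$. We then say that agent 1 is *watched*.
- $x_1=\mathrm{next}(x_2)$. We then say that agent 2 is *watched*.

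On closing, an agent sees the bit of its partner's closing action, unless the run is unmatched or the partner shirks while being watched. In those cases it sees the bit of its own closing action. The goal is a matched run in which both agents work. A finite environment can keep track of all this. Let $u_i$ be 1 if agent $i$ closes by shirking, and 0 otherwise.

Suppose that $M$ halts. Let $\gamma_0,\dots,\gamma_{p-1}$ be a cycle of $p\ge3$ distinct words, with indices taken modulo $p$. The designer draws $(x_1,x_2)$ uniformly from the $2p$ pairs $(\gamma_j,\gamma_j)$ and $(\gamma_{j+1},\gamma_j)$. She also draws independent uniform bits $b_1,b_2$. She privately tells agent $i$ to play $x_i$, then $\mathit{work}_{b_i}$, and then to report the bit it sees. Both agents are fined 5 unless each reports the other's assigned bit. The compliant strategies are those that follow these orders. Compliant profiles always succeed and are never fined.

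Given an agent's orders, its partner has one of two equally likely words, and the agent is watched with exactly one of them. Moreover, only the assigned word matches both. For agent 1 with word $\gamma_j$, a word matching both lies in $\{\gamma_j,\gamma_{j+1}\}\cap\{\gamma_{j-1},\gamma_j\}=\{\gamma_j\}$. For agent 2 with word $\gamma_j$, such a word $x$ satisfies $\{x,\mathrm{next}(x)\}=\{\gamma_j,\gamma_{j+1}\}$, which forces $x=\gamma_j$ since $p\ge3$.

An agent learns nothing before it closes. If it changes its word, fails to close on time, or shirks, then with probability at least $1/2$ its compliant partner sees the partner's own bit. This leads to a fine with probability at least $1/4$. If it plays its word and works with the wrong bit, it is surely fined. If it acts correctly but misreports some value, it is fined with probability at least $1/2$. Every violation of given orders thus costs at least $5/4$ in expectation, and the protocol is stable.

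Now suppose that some Nash equilibrium under $u_1,u_2$ succeeds with probability 1. Let $\Lambda$ be the finite nonempty set of pairs $(x_1,x_2)$ that it produces.

Assume that agent $i$ plays some word $x$ with positive probability and is never watched when it does so. Let it replace $\mathit{work}_b$ by $\mathit{shirk}_b$ after $x$, and continue as if it had worked. No agent's state changes, so no message or fine changes. Its expected utility rises, a contradiction.

Hence every word $x$ used by agent 2 satisfies $(\mathrm{next}(x),x)\in\Lambda$, and every word $x'$ used by agent 1 satisfies $(x',x')\in\Lambda$. So $\mathrm{next}$ maps the finite set of words used by agent 2 into itself. This set contains a cycle, and $M$ halts.

Finally, a stable protocol with guarantee 1 would give such an equilibrium. It therefore exists exactly when $M$ halts. ∎

## 7 Growing Horizons and Incomplete Information

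Definition 5.1 asks for one horizon that serves all $\varepsilon$, and Theorem 5.2 assumes a deterministic system. We now show that neither condition can be dropped.

A probabilistic automaton with rational transitions can be given by states $Q$, an initial state, accepting states $F$, and a function $\delta:Q\times\Sigma\times\mathbb Z_m\to Q$ whose last argument is drawn uniformly at each step. Let $p(x)$ be the probability that it accepts $x$. It is undecidable whether $\sup_xp(x)=1$ (Gimbert & Oualhadj 2010). It is also undecidable whether $p(x)>1/2$ for some $x$ (Paz 1971; Gimbert & Oualhadj 2010), and hence, by complementing $F$, whether $p(x)<1/2$ for some $x$.

**Theorem 7.1:** *For basic systems, it is undecidable whether $\sup_HV_H=1$.*

**Proof:** Agent 1 has a single state, and plays either a pair $(\alpha,j)\in\Sigma\times\mathbb Z_m$ or *stop*. Agent 2 plays $j'\in\mathbb Z_m$, and its state is the last action of agent 1. The environment moves from $q$ to $\delta(q,\alpha,j+j')$. The goal is that the first *stop* occurs in $F$.

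An invisible mask of agent 1 must obey. Tell agent 1 to spell $x$, with independent uniform values of $j$, and to stop. This succeeds with probability $p(x)$ under every mask of agent 2.

On the other hand, agent 2 has an invisible mask that acts uniformly at random and reports truthfully. Under this mask the sums $j+j'$ are independent and uniform given the nominal trace, so no policy succeeds with probability above $\sup_xp(x)$. Hence $\sup_HV_H=\sup_xp(x)$. ∎

**Theorem 7.2:** *Enforceability is undecidable for two-agent systems that are deterministic except for one fair coin, tossed in the first round and stored in the environment.*

**Proof:** Let $\beta$ be the coin. A worker plays pairs $(j,e)\in\mathbb Z_m\times\{0,1\}$. In round 1 it *works* if $e=1$, and the goal is reached. Otherwise it *shirks*, the goal is never reached, and the environment starts the automaton.

From round 2, an inspector plays letters of $\Sigma$ or *tests*, and the worker's state is the inspector's last action. The inspector sees nothing until its first test. It then sees a bit, and its state stays fixed.

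If the worker worked, this bit is $\beta$. If the worker shirked, each letter $\alpha$ changes the automaton's state $q$ to $\delta(q,\alpha,j)$, where $(j,e)$ is the worker's simultaneous action. The tests then behave as follows.

- For $q'\in Q$ and $j_1\ne j_0$, the test $(q',j_1,j_0)$ shows 1 if $(q,j)=(q',j_1)$, shows 0 if $(q,j)=(q',j_0)$, and shows $\beta$ otherwise.
- The test *final* shows 1 if and only if $q\in F$ and $e=1$.

Suppose that $p(x)\ge1/2$ for all $x$. Consider the following mask of the worker, which always reports truthfully. If told to shirk, it obeys throughout. If told to work, it shirks. Then, having seen the letters $x$, it draws $j$ uniformly and independently sets $e=1$ with probability $1/(2p(x))$. Every test now shows a uniform bit, as it would after work. So the mask is invisible, and $V_H=0$ for all $H$.

Suppose that $p(x)<1/2$ for some $x$, and let $H=|x|+2$. Fix instructions for the worker that begin with work, and assume that some invisible mask shirks on them with positive probability. Every test must show a uniform bit, and it does so conditional on working. It must therefore do so conditional on shirking.

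Condition on shirking, and let the inspector spell a prefix of $x$. In the next round, the pair $(q,j)$ is independent of $\beta$, and its distribution does not depend on the inspector's simultaneous action. The tests $(q',j_1,j_0)$ therefore force $j$ to be uniform given $q$. By induction on the prefix, the state after $x$ is distributed as in the probabilistic automaton. The test *final* after $x$ then shows 1 with probability at most $p(x)<1/2$, a contradiction.

So every invisible mask works on these instructions, and $V_H=1$. ∎

## 8 Discussion

We have characterized the goals that stable protocols can secure by mutual monitoring within a given horizon. The valve example fails because two separately harmless invisible masks are harmful together, and Theorem 4.1 shows that such combinations of individual masks are the only obstacle. Deviations that are visible under *some* behavior of the others can all be deterred at once, even if no single plan exposes them all. For instance, in Tennenholtz's NP-hardness reduction each deviation is exposed by any assignment satisfying one particular clause. The goals of those systems are enforceable whether or not the formula is satisfiable.

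Conceptually, our designer is a mediator in the sense of Myerson (1986). Deviations that preserve all observations go back to work on repeated games (Lehrer 1992). Secret instructions that test the monitor are due to Rahman and Obara (2010) and Rahman (2012), and the latter paper also observes that a monitor's undetectable deviation is still a form of monitoring. We add the lottery over extreme behaviors, which makes the protocol independent of the utilities, together with the exact guarantee and the treatment of dynamic systems and general goals. Summing incentive constraints over the agents, as we do in Section 4, is familiar from Hart and Schmeidler (1989). Bergemann, Koh and Morris (2026) also study agents with unknown preferences, in a framework where rewards may depend on the actions actually taken. Our designer has only unverifiable reports.

On the computational side, Berwanger and Ramanujam (2017) prove, with four players, that it is undecidable whether there are strategies that make the identity of a deviator common knowledge. Berwanger and van den Bogaard (2015) encode computations in chains of plays that two players alternately cannot distinguish, and Section 6 borrows this idea. In our setting the chain arises from incentives alone, although the designer can tell each agent exactly what to do. Theorem 5.2 shows that an arbitrarily small probability of failure, at a fixed horizon, removes the need for such chains.

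Our results have several limitations. The designer must know the system and a bound on the utilities. The fines may be very large, and in random systems they may fall on compliant agents. Stability does not exclude equilibria outside the compliant sets, and it gives no protection against agents who share their secret instructions. It would be of interest to determine the best guarantee when fines are capped or when small coalitions may form.
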